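# COERCIVITY, MAXIMAL REGULARITY, AND RESOLVENT ITERATIONS FOR SECTORIAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear monotone operators that are sectorial of angle $\theta<\pi/2$. This class contains the angle-bounded operators and, with $\theta=\pi/n$, the $n$-cyclically monotone operators, $n\ge3$. For maximal monotone operators of this class in a Hilbert space, we prove maximal $L^2$-regularity with the best constant $1/\cos\theta$, both for the implicit Euler scheme with constant step and for the differential inclusion with initial value in the domain. In finite dimensions, we deduce that a proximal sequence with a fixed parameter and relative errors at most $\rho<\cos\theta$ converges if and only if a coercivity condition holds. It then has finite length and its limit is a zero. The threshold $\cos\theta$ cannot be raised. We apply this to variable metrics, to the metric resolvent of a finite-dimensional normed space, and to equilibrium problems.

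**Keywords.** Coercivity conditions; Cyclic monotonicity; Maximal regularity; Proximal point algorithm; Zeros of maximal monotone operators.

## 1. Introduction

Let $X$ be a reflexive, smooth and strictly convex real Banach space, with dual $X^*$ and duality mapping $J$. We write $D(A)$ and $G(A)$ for the domain and the graph of an operator $A:X\to2^{X^*}$. The operator is *$n$-cyclically monotone* if
$$\sum_{k=1}^n\langle w_k,x_k-x_{k-1}\rangle\ge0\qquad\text{whenever }(x_k,w_k)\in G(A),\ 1\le k\le n,\ x_0=x_n .$$
The case $n=2$ is monotonicity, and subdifferentials of convex functions have this property for all $n$. If $A$ is maximal monotone and $\lambda>0$, the *metric resolvent* $\mathscr J^A_\lambda y$ is the unique solution $x$ of $0\in J(x-y)+\lambda Ax$. The letter $H$ always denotes a real Hilbert space with norm $|\cdot|$, identified with its dual. In $H$ the resolvent is $(I+\lambda A)^{-1}$.

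For a maximal monotone operator $A$, we consider the problem
$$0\in Ax. \tag{1.1}$$
Extending a result of Zhang, He and Jiang [1], Khatibzadeh, Rezaei and Ranjbar [2] proved that (1.1) is solvable exactly when $A$ satisfies the coercivity condition (A) recalled in Section 2. In a Hilbert space, Rockafellar [3] showed that solvability is also equivalent to boundedness of the iterates of the resolvent, which then converge weakly to a solution. His proof uses the fact that each step decreases the distance to every zero. Neither this fact nor an objective function is available for a general operator in the following three situations.

**1. Non-Euclidean norms.** Two resolvents are used in [2], and the quasi-nonexpansiveness property recorded there belongs to the other one, not to $\mathscr J^A_\lambda$. It is therefore unclear whether coercivity makes the iterates of $\mathscr J^A_\lambda$ converge, even in finite dimensions. See [4] for proximal methods in reflexive spaces.

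**2. Variable metrics and relative errors.** For the scheme
$$0\in M_k(x_k-x_{k-1})+Ax_k,\qquad M_k=M_k^*,\quad 0<aI\le M_k\le bI, \tag{1.2}$$
the standard convergence theorems impose a summability condition on the variation of $M_k$ [5, 6]. Likewise, the relative errors in [3] must be summable. Solodov and Svaiter [7] showed that a constant tolerance can cause divergence, and restored convergence by adding a projection step.

**3. Differential inclusions with forcing.** If $A$ is a subdifferential, $f\in L^2(0,T;H)$ and $u_0\in D(A)$, then by a theorem of Brezis [8, Théorème 3.6] the solution of
$$u'(t)+Au(t)\ni f(t),\qquad u(0)=u_0, \tag{1.3}$$
has $u'\in L^2(0,T;H)$. De Simon [9] proved this *maximal regularity* for linear generators of analytic semigroups. The first proof uses the chain rule for the potential and the second uses the Fourier transform, so neither applies to a nonlinear operator without a potential.

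We treat all three situations by one inequality. It holds for maximal monotone operators that are *$\theta$-sectorial* (Definition 2.2), and in particular for $n$-cyclically monotone ones with $n\ge 3$ and $\theta=\pi/n$. For such operators we prove the following.

- In every Hilbert space, (1.3) with $u_0\in D(A)$ has maximal $L^2$-regularity with the best constant $1/\cos\theta$. So does the implicit Euler scheme with constant step.
- In finite dimensions, a proximal sequence with a fixed parameter and relative errors at most $\rho<\cos\theta$ converges if and only if (A) holds. Its length is then at most a constant times $\operatorname{dist}(x_0,A^{-1}(0))$.
- In particular, this holds for (1.2), with no restriction on the variation of $M_k$, when $b/a<\cot^2(\theta/2)$. For every larger ratio than $\cot^2(\theta/2)$ there are unbounded sequences in the plane although a zero exists.

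The closest earlier results on finite length concern minimization. In Euclidean spaces, bounded gradient curves and exact proximal sequences of convex functions have finite length [10, 11]. The reason is that they are self-contracted, and bounded self-contracted curves have finite length for every finite-dimensional norm [12]. Inexact descent methods were treated under the Kurdyka–Łojasiewicz inequality in [13], but that inequality can fail for smooth convex functions [14]. The applications to algorithms in these papers rely on the decrease of an objective function.

Section 2 contains the definitions and examples. Maximal regularity is proved in Section 3. In Section 4 we relate coercivity to the convergence of inexact proximal sequences and show that the threshold is optimal. Section 5 treats variable metrics, metric resolvents and equilibrium problems.

## 2. Coercivity and Sectorial Operators

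We first recall the coercivity condition of [2, Definition 2.2].

**Definition 2.1.** An operator $A:X\to2^{X^*}$ satisfies *condition* (A) if, for some $z\in X$ and $r>0$, each $x\in D(A)$ with $\|x-z\|>r$ admits a point $y\in D(A)$ such that $\|y-z\|<\|x-z\|$ and $\langle w,x-y\rangle\ge0$ for all $w\in Ax$.

By [2, Theorem 3.1], a maximal monotone operator on $X$ satisfies (A) if and only if it has a zero.

In the next definition we use the fact that a locally Lipschitz map from an open subset of $\mathbb R^2$ into a Hilbert space is differentiable almost everywhere.

**Definition 2.2.** Let $0\le\theta<\pi/2$. A monotone operator $A:H\to2^H$ is *$\theta$-sectorial* if every locally Lipschitz map $(U,W)$ from an open subset of $\mathbb R^2$ into $G(A)$ satisfies, almost everywhere,
$$\big|\langle\partial_1W,\partial_2U\rangle-\langle\partial_2W,\partial_1U\rangle\big|\le\tan\theta\,\big(\langle\partial_1W,\partial_1U\rangle+\langle\partial_2W,\partial_2U\rangle\big). \tag{2.1}$$

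For a bounded linear monotone operator, this says that the numerical range of its complexification lies in the sector $|\arg\zeta|\le\theta$. For a monotone $C^1$ mapping it says the same of every derivative $A'(x)$.

Following Brezis and Browder [15], a monotone operator is *$\sigma$-angle-bounded* if
$$\langle x^*-z^*,z-y\rangle\le\sigma\langle x^*-y^*,x-y\rangle\qquad\text{for all }(x,x^*),(y,y^*),(z,z^*)\in G(A).$$
For linear operators, the relations between these notions are classical; see [15, 16, 17].

**Proposition 2.1.**

(i) *An $n$-cyclically monotone operator, $n\ge3$, is $\pi/n$-sectorial. Subdifferentials of convex functions are $0$-sectorial.*

(ii) *A $\sigma$-angle-bounded operator, $\sigma\ge1/4$, is $\theta$-sectorial with $\cos\theta=1/(2\sqrt\sigma)$.*

(iii) *If $A$ is $\theta$-sectorial, then so are $A^{-1}$, $\lambda A$ for $\lambda>0$, and every operator whose graph is a translate of $G(A)$. So is $A+B$, if $B:H\to H$ is Lipschitz and $\theta$-sectorial.*

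*Proof.* Let $(U,W)$ be differentiable at $s$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Put
$$b(\xi,\eta)=\langle W'(s)\xi,U'(s)\eta\rangle,\qquad p=b(e_1,e_1)+b(e_2,e_2),\qquad q=b(e_1,e_2)-b(e_2,e_1).$$
Then (2.1) reads $|q|\le p\tan\theta$.

(i) Let $\xi_k=(\cos\frac{2\pi k}n,\pm\sin\frac{2\pi k}n)$, and apply cyclic monotonicity to the points $(U,W)(s+\varepsilon\xi_k)$. The cyclic sum does not change if $W(s)$ is subtracted from every value of $W$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we get
$$0\le\sum_{k=1}^n b(\xi_k,\xi_k-\xi_{k-1})=\frac n2\Big[\Big(1-\cos\frac{2\pi}n\Big)p\pm q\sin\frac{2\pi}n\Big].$$
Thus $|q|\le p\tan(\pi/n)$. For a subdifferential, let $n\to\infty$.

(ii) The same passage to the limit gives $b(\xi-\eta,\eta)\le\sigma b(\xi,\xi)$ for all $\xi,\eta$. Let $\eta$ be $\sqrt\sigma$ times the rotation of $\xi$ through an angle $\varphi$, and add the inequalities for $\xi=e_1,e_2$. This yields $p\cos\varphi+q\sin\varphi\le2\sqrt\sigma\,p$ for all $\varphi$. Hence $(p^2+q^2)^{1/2}\le2\sqrt\sigma\,p$.

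(iii) For $A+B$, add the inequalities (2.1) for $(U,W-B\circ U)$ and $(U,B\circ U)$. The other assertions are immediate. $\square$

**Example 2.1.** Let $V\subset H\subset V^*$ be a Gelfand triple of Hilbert spaces. Let $\mathcal A:V\to V^*$ be $L$-Lipschitz and strongly monotone with constant $m>0$. Then
$$\langle\mathcal Ax-\mathcal Az,z-y\rangle\le L\|x-y\|_V\|z-y\|_V-m\|z-y\|_V^2\le\frac{L^2}{4m^2}\langle\mathcal Ax-\mathcal Ay,x-y\rangle .$$
So the part of $\mathcal A$ in $H$, which is maximal monotone, is $\theta$-sectorial with $\cos\theta=m/L$. This covers the Dirichlet problem for $-\operatorname{div}a(\nabla u)$ on a bounded domain, where $a$ is Lipschitz and strongly monotone but need not be a gradient.

**Definition 2.3.** Let $0\le\rho<1$ and $\lambda>0$. A sequence $\{x_k\}_{k\ge0}$ in $H$ is a *$\rho$-proximal sequence* for $A$, with parameter $\lambda$, if there are $w_k\in Ax_k$ such that
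$$|x_k-x_{k-1}+\lambda w_k|\le\rho\lambda|w_k|,\qquad k\ge1. \tag{2.2}$$

**Remark 2.1.** Rockafellar's relative error criterion with a constant tolerance is
$$|x_k-x_{k-1}+\lambda w_k|\le\rho|x_k-x_{k-1}|.$$
Expanding the squares shows that it is equivalent to (2.2) with parameter $\lambda/(1-\rho^2)$.

## 3. Sectorial Operators and Maximal Regularity

For a subdifferential, the sum on the left of (3.1) below is nonnegative. The following lemma bounds its negative part for a sectorial operator, uniformly in the length of the cycle.

The proof borrows two classical ideas. Testing a linear parabolic equation with a combination of the identity and the Hilbert transform goes back to Kaplan [18]. The harmonic function we use solves the mixed boundary value problem of a Hall plate, which Wick [19] treated by Schwarz–Christoffel maps.

**Lemma 3.1.** *Let $A:H\to2^H$ be maximal monotone and $\theta$-sectorial. Let $(x_k,w_k)\in G(A)$ for $1\le k\le N$, and put $x_0=x_N$. Then*
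$$\sum_{k=1}^N\langle w_k,x_k-x_{k-1}\rangle\ge-\sin\theta\,\Big(\sum_{k=1}^N|w_k|^2\Big)^{1/2}\Big(\sum_{k=1}^N|x_k-x_{k-1}|^2\Big)^{1/2}. \tag{3.1}$$

*Proof.* We may assume $N\ge2$. We may also assume $\theta>0$, since the case $\theta=0$ follows by letting $\theta\downarrow0$. The Yosida approximation $A_\varepsilon=(A^{-1}+\varepsilon I)^{-1}$ is everywhere defined and Lipschitz, and it is $\theta$-sectorial by Proposition 2.1. Since $A_\varepsilon(x_k+\varepsilon w_k)=w_k$, the inequality for $A_\varepsilon$ gives the one for $A$ as $\varepsilon\to0$. So assume that $A:H\to H$ is Lipschitz.

*Step 1: A scalar integral.* Put $\gamma=\theta/\pi$ and
$$\nu(t)=|\sin t|^{\gamma-1}|\cos t|^{-\gamma},\qquad \Gamma(\beta)=\int_0^{\pi/2}\nu(t)e^{i\beta t}\,dt\quad(|\beta|\le1).$$
The formula $\int_0^{\pi/2}\tan^\alpha t\,dt=\pi/(2\cos\frac{\pi\alpha}2)$, valid for $|\alpha|<1$, gives
$$\Gamma(1)=\frac{\pi}{2\sin(\theta/2)}+\frac{i\pi}{2\cos(\theta/2)} .$$
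Thus $\arg\Gamma(1)=\theta/2$. On $[0,1]$ the real part of $\Gamma$ is positive and decreasing, and the imaginary part is nonnegative and increasing. Also $\Gamma(-\beta)=\overline{\Gamma(\beta)}$. Hence
$$\Gamma(\beta)\ne0,\qquad|\arg\Gamma(\beta)|\le\theta/2\qquad(|\beta|\le1). \tag{3.2}$$

*Step 2: A holomorphic interpolant.* Let $\omega=e^{2\pi i/N}$. The increments of the cycle have sum zero, so in the complexification of $H$ we can write
$$x_k-x_{k-1}=\sum_{j=1}^{N-1}d_j\omega^{jk},\qquad d_{N-j}=\overline{d_j}.$$
Set $\beta_j=2j/N-1$ and $c_j=d_j/\big(\sin\theta\;\overline{\Gamma(\beta_j)}\big)$. Then $\beta_{N-j}=-\beta_j$ and $c_{N-j}=\overline{c_j}$. Therefore
$$Q_k(t)=\sum_{j=1}^{N-1}c_j\omega^{jk}e^{i\beta_jt}$$
takes its values in the real space $H$. On the unit disc define, with principal branches,
$$g(z)=(1-z^N)^{\gamma-1}(1+z^N)^{-\gamma},\qquad \Phi(z)=c_0-iNe^{i\theta/2}\int_0^zg(\zeta)\sum_{j=1}^{N-1}c_j\zeta^{j-1}\,d\zeta ,$$
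where $c_0\in H$ will be chosen below.

For $|\zeta|=1$ and $0\le r<1$ we have $|1\pm r\zeta|\ge\frac12|1\pm\zeta|$, and hence $|g(r\zeta)|\le2|g(\zeta)|$. The function $g$ is integrable on the unit circle. By dominated convergence, as $r\uparrow1$ the derivatives of $s\mapsto\Phi(re^{is})$ converge in $L^1$. These functions all have mean $c_0$, so they converge uniformly to an absolutely continuous boundary function, again denoted by $\Phi$.

Parametrize the circle counterclockwise by
$$z_k(t)=\omega^ke^{2it/N},\qquad|t|\le\pi/2,\quad1\le k\le N.$$
Note that $z_k(-\pi/2)=z_{k-1}(\pi/2)$. For $0<t<\pi/2$ we have $1-e^{2it}=2\sin t\,e^{i(t-\pi/2)}$ and $1+e^{2it}=2\cos t\,e^{it}$. Together with complex conjugation, this gives
$$g(z_k(t))=\pm\frac i2\,\nu(t)\,e^{-it}e^{\mp i\theta/2}\qquad\text{for }0<\pm t<\pi/2.$$
Since $\frac d{dt}\Phi(z_k(t))=2e^{i\theta/2}g(z_k(t))e^{it}Q_k(t)$, we obtain
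$$\frac d{dt}\Phi(z_k(t))=\begin{cases}(\sin\theta-i\cos\theta)\,\nu(t)Q_k(t),&-\pi/2<t<0,\\ i\,\nu(t)Q_k(t),&0<t<\pi/2.\end{cases}$$

Write $\Phi=U+iV$ with $H$-valued $U$ and $V$, and put $\Psi=U\cos\theta+V\sin\theta$. On the arc $z_k([-\pi/2,0])$ the function $\Psi$ is constant, and the increment of $U$ is
$$\sin\theta\sum_jc_j\omega^{jk}\,\overline{\Gamma(\beta_j)}=x_k-x_{k-1}.$$
On the arc $z_k([0,\pi/2])$ the function $U$ is constant. We can therefore choose $c_0$ so that $U=x_k$ on this arc for every $k$. The increment of $\Psi$ along it is
$$\psi_k=\sin\theta\sum_jc_j\omega^{jk}\,\Gamma(\beta_j)=\sum_jd_j\omega^{jk}e^{2i\arg\Gamma(\beta_j)}.$$
For $|\varphi|\le\theta$ we have $|1-e^{i\varphi}\cos\theta|\le\sin\theta$. So (3.2) and Parseval's identity give
$$\sum_{k=1}^N|x_k-x_{k-1}-\psi_k\cos\theta|^2\le\sin^2\theta\sum_{k=1}^N|x_k-x_{k-1}|^2. \tag{3.3}$$

*Step 3: Green's formula.* The function $W=A\circ U$ is locally Lipschitz in the disc. By Green's formula, the Cauchy–Riemann equations and (2.1), for $r<1$,
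$$\begin{aligned}\oint_{|z|=r}\langle W,d\Psi\rangle=\iint_{|z|<r}\Big[&\cos\theta\,\big(\langle\partial_1W,\partial_2U\rangle-\langle\partial_2W,\partial_1U\rangle\big)\\&+\sin\theta\,\big(\langle\partial_1W,\partial_1U\rangle+\langle\partial_2W,\partial_2U\rangle\big)\Big]\ge0 .\end{aligned}$$
By the convergence established in Step 2, we may let $r\uparrow1$. On the unit circle, $d\Psi$ vanishes outside the arcs $z_k([0,\pi/2])$, and $W=w_k$ on the $k$th of these arcs. Hence $\sum_k\langle w_k,\psi_k\rangle\ge0$, and
$$\sum_k\langle w_k,x_k-x_{k-1}\rangle\ge\sum_k\langle w_k,x_k-x_{k-1}-\psi_k\cos\theta\rangle .$$
The Cauchy–Schwarz inequality and (3.3) now give (3.1). $\square$

**Theorem 3.1.** *Let $A:H\to2^H$ be maximal monotone and $\theta$-sectorial, and let $\lambda>0$. Suppose that $(x_k,w_k)\in G(A)$ for $0\le k\le N$ and*
$$\frac{x_k-x_{k-1}}\lambda+w_k=f_k,\qquad1\le k\le N.$$
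*Then*
$$\max\Big\{\sum_{k=1}^N|w_k-w_0|^2,\ \sum_{k=1}^N\Big|\frac{x_k-x_{k-1}}\lambda\Big|^2\Big\}\le\frac1{\cos^2\theta}\sum_{k=1}^N|f_k-w_0|^2. \tag{3.4}$$

*Proof.* After translating the graph and replacing $A$ by $\lambda A$, we may assume $x_0=w_0=0$ and $\lambda=1$.

First consider a cycle as in Lemma 3.1, and let $P$ and $Q$ be the two square roots in (3.1). Then
$$\sum_k|x_k-x_{k-1}+w_k|^2\ge P^2+Q^2-2PQ\sin\theta\ge\cos^2\theta\,\max\{P^2,Q^2\}. \tag{3.5}$$

We now close the given sequence to a cycle for the $\theta$-sectorial operator $A+\varepsilon I$, where $\varepsilon>0$. For $0\le k\le N$ use the pairs $(x_k,w_k+\varepsilon x_k)$. For $N<k\le M$ put $x_k=(I+A+\varepsilon I)^{-1}x_{k-1}$ and use the pairs $(x_k,x_{k-1}-x_k)$. Since $0\in A0$, we have $|x_M|\le(1+\varepsilon)^{N-M}|x_N|$. Finally, return from $x_M$ to $x_0=0$.

For this cycle the left side of (3.5) equals $\sum_{k=1}^N|f_k+\varepsilon x_k|^2+|x_M|^2$. On the right side keep only the terms with $1\le k\le N$. Letting $M\to\infty$ and then $\varepsilon\to0$ proves (3.4). $\square$

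**Theorem 3.2.** *Let $A:H\to2^H$ be maximal monotone and $\theta$-sectorial. Let $(u_0,w_0)\in G(A)$, $0<T<\infty$ and $f\in L^2(0,T;H)$. Then (1.3) has a unique solution $u\in W^{1,2}(0,T;H)$, and $w=f-u'\in Au$ satisfies*
$$\max\{\|w-w_0\|_{L^2},\ \|u'\|_{L^2}\}\le\frac1{\cos\theta}\,\|f-w_0\|_{L^2}. \tag{3.6}$$

*Proof.* Let $\lambda=T/N$, and let $f_k$ be the mean of $f$ over $((k-1)\lambda,k\lambda]$. Solve the scheme of Theorem 3.1 with $x_0=u_0$. Denote the corresponding step functions by $u^N,w^N,f^N$, and the piecewise affine interpolant of the $x_k$ by $\hat u^N$. Then $f^N\to f$ in $L^2$. By the convergence theorem for implicit schemes with $L^1$ forcing [20, Section 4.1], $u^N$ converges uniformly to a continuous function $u$ with $u(0)=u_0$.

By (3.4) and Jensen's inequality, the $L^2$-norms of $w^N-w_0$ and $(\hat u^N)'$ are bounded by the right side of (3.6). It follows that $\hat u^N\to u$ uniformly and that $u\in W^{1,2}(0,T;H)$. Moreover $(\hat u^N)'\rightharpoonup u'$ and $w^N\rightharpoonup f-u'$ in $L^2$, which gives (3.6).

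The operator induced by $A$ on $L^2(0,T;H)$ is maximal monotone [8, Chapter II], so its graph is sequentially strong–weak closed. Thus $f-u'\in Au$ almost everywhere. Uniqueness follows from monotonicity. $\square$

**Remark 3.1.** The constant in (3.6), and hence the one in (3.4), is best possible. In $\mathbb R^2=\mathbb C$, take $Ax=e^{i\theta}x$ and $u(t)=\min\{t,1\}e^{-it\sin\theta}$. For $t>1$ we have $|w(t)|=1$ and $|f(t)|=\cos\theta$. Now let $T\to\infty$.

## 4. The Coercivity Condition (A) and Inexact Proximal Sequences

We begin with the part that does not depend on the dimension.

**Theorem 4.1.** *Let $A:H\to2^H$ be maximal monotone and $\theta$-sectorial, and let $\{x_k\}$ be a $\rho$-proximal sequence with parameter $\lambda$ and $\rho<\cos\theta$.*

(1) *If condition* (A) *holds, then*
$$\Big(\sum_{k\ge1}|\lambda w_k|^2\Big)^{1/2}\le\frac{\operatorname{dist}(x_0,A^{-1}(0))}{\cos\theta-\rho}. \tag{4.1}$$

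(2) *If $\{x_k\}$ is bounded, then condition* (A) *holds and every weak cluster point of $\{x_k\}$ solves (1.1).*

*Proof.* We may take $\lambda=1$.

(1) Let $z\in A^{-1}(0)$. Apply Theorem 3.1 to $(z,0),(x_1,w_1),\dots,(x_N,w_N)$. With $E=(\sum_{k=1}^N|w_k|^2)^{1/2}$, it follows from (2.2) that $E\cos\theta\le|x_0-z|+\rho E$. This gives (4.1).

(2) Let $P$ be the projection onto a closed ball $B$ containing the sequence. The mapping $I-P$ is the Lipschitz gradient of a convex function. So $\tilde A=A+I-P$ is maximal monotone and $\theta$-sectorial. For $(x,w)\in G(\tilde A)$, monotonicity of $A$ gives
$$\langle w,x-x_1\rangle\ge|x-x_1|^2-(|w_1|+\operatorname{diam}B)\,|x-x_1|.$$
Hence $\tilde A$ satisfies (A), with $y=z=x_1$. The sequence is $\rho$-proximal for $\tilde A$ with the same $w_k$, so $w_k\to0$ by (1). By maximality, every weak cluster point of $\{x_k\}$ is a zero of $A$. Such a point exists, so $A$ satisfies (A). $\square$

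Square summability of the steps does not imply convergence. To obtain finite length we need two lemmas. The first localizes (4.1).

**Lemma 4.1.** *Let $A$ and $\{x_k\}$ be as in Theorem 4.1, with $\lambda=1$, and put $c=(\cos\theta-\rho)^{-1}$. For all integers $t,T,\tau\ge1$ and all $(y,v)\in G(A)$,*
$$\Big(\sum_{k=t+1}^{t+T}|w_k|^2\Big)^{1/2}\le c\Big(\sqrt\tau\,|w_t-v|+\frac{|x_t-y|}{\sqrt\tau}+2\sqrt T\,|v|\Big). \tag{4.2}$$

*Proof.* We join $y$ to $x_t$ by $\tau$ forced steps. Put $y_0=y$ and, for $1\le i\le\tau$,
$$f_i=w_t+\frac{x_t-y_{i-1}}{\tau-i+1},\qquad y_i=(I+A)^{-1}(y_{i-1}+f_i).$$
The resolvent is nonexpansive and maps $x_t+w_t$ to $x_t$. By induction,
$$|y_i-x_t|\le\frac{\tau-i}\tau\,|y-x_t|.$$
Hence $y_\tau=x_t$ and $|f_i-w_t|\le|x_t-y|/\tau$.

Apply Theorem 3.1 to $y_0,\dots,y_\tau,x_{t+1},\dots,x_{t+T}$, with initial pair $(y,v)$. If $E$ denotes the left side of (4.2), we get
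$$\big(E-\sqrt T|v|\big)\cos\theta\le\sqrt\tau\Big(|w_t-v|+\frac{|x_t-y|}\tau\Big)+\rho E+\sqrt T|v|,$$
and (4.2) follows. $\square$

The second lemma concerns nested convex sets. As in the mean width arguments of [10, 11], it exploits the monotonicity of their support functions.

**Lemma 4.2.** *For $d\ge1$ and $\varepsilon>0$ there is a constant $C(d,\varepsilon)$ with the following property. Let $K_0\supset\dots\supset K_{n+1}$ be nonempty compact convex subsets of the closed unit ball of $\mathbb R^d$, and let $q_i\in K_i$ for $0\le i\le n$. Then*
$$\sum_{i=0}^n\operatorname{dist}(q_i,K_{i+1})\le\varepsilon\sum_{i=1}^n|q_i-q_{i-1}|+C(d,\varepsilon).$$

*Proof.* Let $L=\sum_{i=1}^n|q_i-q_{i-1}|$, let $Q=[-1,1]^d$, and let $h_i$ be the support function of $K_i$. For a nonempty compact set $S\subset Q$ put
$$m_i^S(x)=\max_{\xi\in S}\big(\langle\xi,x\rangle-h_i(\xi)\big),\qquad\Delta(S)=\sum_{i=0}^n\big(m_{i+1}^S(q_i)-m_i^S(q_i)\big).$$
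Since $m_i^S$ is nondecreasing in $i$, we have $\Delta(S\cup S')\le\Delta(S)+\Delta(S')$. Also $m_i^Q(q_i)=0$ and $m_{i+1}^Q(q_i)\ge\operatorname{dist}(q_i,K_{i+1})$. So it suffices to bound $\Delta(Q)$.

Call $S$ a *$j$-slice* if it is obtained from $Q$ by fixing $d-j$ coordinates. We show by induction on $j$ that, for every $\varepsilon>0$, all $j$-slices satisfy $\Delta(S)\le\varepsilon L+C(d,j,\varepsilon)$. For $j=0$ the sum telescopes and $\Delta(S)\le2\sqrt d$.

Let $j\ge1$. Divide a $j$-slice $S$ into $M^j$ equal closed cubes, and let $\Sigma$ be the union of their relative boundaries. It is a union of $j(M+1)$ slices of dimension $j-1$. We claim that $g_i=m_i^S-m_i^\Sigma$ is Lipschitz with constant $2\sqrt d/M$.

At almost every $x$, both convex Lipschitz functions $m_i^S$ and $m_i^\Sigma$ are differentiable. At such a point the maximizers $\xi\in S$ and $\xi'\in\Sigma$ are unique and equal the respective gradients. Suppose that $\xi'$ lies outside a small cube containing $\xi$. Then the segment $[\xi,\xi']$ meets $\Sigma$ at a point other than $\xi'$. By concavity of $\langle\cdot,x\rangle-h_i$, that point is also a maximizer over $\Sigma$, a contradiction. Thus $|\nabla g_i(x)|=|\xi-\xi'|\le2\sqrt d/M$, which proves the claim.

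On the unit ball $0\le g_i\le4\sqrt d$. Summation by parts gives
$$\Delta(S)-\Delta(\Sigma)=g_{n+1}(q_n)-g_0(q_0)+\sum_{i=1}^n\big(g_i(q_{i-1})-g_i(q_i)\big)\le4\sqrt d+\frac{2\sqrt d}ML .$$
Choose $M\ge4\sqrt d/\varepsilon$, and apply the induction hypothesis with $\varepsilon/(2j(M+1))$ to each slice of $\Sigma$. $\square$

**Theorem 4.2.** *Let $\dim H=d<\infty$, let $A:H\to2^H$ be maximal monotone and $\theta$-sectorial, and let $\{x_k\}$ be a $\rho$-proximal sequence with $\rho<\cos\theta$. The following are equivalent:*

(1) *$A$ satisfies condition* (A);

(2) *$\{x_k\}$ is bounded;*

(3) *$\{x_k\}$ converges to a solution of (1.1).*

*In this case*
$$\sum_{k\ge1}|x_k-x_{k-1}|\le C(d,\theta,\rho)\operatorname{dist}(x_0,A^{-1}(0)). \tag{4.3}$$

*Proof.* Clearly (3) implies (2), and (2) implies (1) by Theorem 4.1. Assume (1). It suffices to prove (4.3), because $w_k\to0$ by (4.1) and $G(A)$ is closed.

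We may assume that $\lambda=1$ and that the zero nearest to $x_0$ is the origin. By (4.1) we may also assume $x_0\ne0$. Let $c$ be as in Lemma 4.1. The constants $C_1,C_2,C_3$ below depend only on $c$.

*Step 1: Dyadic blocks.* For $j\ge0$ put
$$\ell_j=\Big(2^j\sum_{2^j\le k<2^{j+1}}|w_k|^2\Big)^{1/2},\qquad R_j=|x_0|+2\sum_{i=0}^j\ell_i .$$
Since $|x_k-x_{k-1}|\le2|w_k|$, the steps with $2^j\le k<2^{j+1}$ have total length at most $2\ell_j$. Hence $|x_k|\le R_j$ for $k<2^{j+1}$. By (4.1), $R_0\le(1+2c)|x_0|$. So it is enough to bound $R_n/R_0$ uniformly in $n$.

Choose $t_j\in[2^j,2^{j+1})$ with $|w_{t_j}|$ minimal. Put
$$p_j=x_{t_j},\qquad a_j=w_{t_j},\qquad y_j=(I+2^jA)^{-1}p_j,\qquad v_j=2^{-j}(p_j-y_j),\qquad r_j=|p_j-y_j|.$$
Then $v_j\in Ay_j$ and $|a_j|\le2^{-j}\ell_j$. Monotonicity gives $\langle a_j-v_j,v_j\rangle\ge0$, so $|a_j-v_j|^2+|v_j|^2\le|a_j|^2$. Consequently
$$|a_j-v_j|\le2^{-j}\ell_j,\qquad r_j\le\ell_j .$$

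Let $m$ be the least integer with $2^m\ge8c^2$. For $j\ge m$, apply (4.2) with $t=t_j$, $T=2^{j+2}$, $\tau=2^{j-m}$ and $(y,v)=(y_j,v_j)$. This gives
$$\ell_{j+1}\le\sqrt2\,c\,\big(2^{-m/2}\ell_j+(2^{m/2}+4)r_j\big)\le\tfrac12\ell_j+C_1r_j\qquad(j\ge m). \tag{4.4}$$

*Step 2: A bound on the growth of $R_j$.* Apply (4.2) with $t=t_j$, $\tau=2^j$ and $(y,v)=(0,0)$, and let $T\to\infty$. With $s_j=2^{-j/2}R_j$, we get
$$\Big(\sum_{i>j}2^{-i}\ell_i^2\Big)^{1/2}\le2cs_j .$$
Since $s_i=s_{i-1}/\sqrt2+2\cdot2^{-i/2}\ell_i$, Young's convolution inequality yields
$$S_j:=\sum_{i\ge j}s_i^2\le C_2s_j^2,$$
where we take $C_2>2$. Then $S_{j+1}=S_j-s_j^2\le(1-1/C_2)S_j$, so $s_i^2\le C_2(1-1/C_2)^{i-j}s_j^2$ for $i\ge j$. Thus
$$R_i\le C_3\,\kappa^{\,i-j}R_j\quad(i\ge j),\qquad\text{where }\ \kappa=\sqrt{2(1-1/C_2)}<\sqrt2 . \tag{4.5}$$

*Step 3: Separation from later points.* Fix integers $n,h\ge1$. Let $E_j$ be the convex hull of $0$ and the points $p_l$ with $j\le l\le n$. In particular $E_j=\{0\}$ for $j>n$. For $j\le n$ put
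$$\eta_j=\sum_{i=j}^n2^{-\max\{h,\,i-j\}/2}\,\ell_i .$$
If $j+h\le l\le n$, then $|p_l-y_j|\le|p_l-p_j|+r_j\le3\sum_{i=j}^l\ell_i$. By monotonicity,
$$\langle p_j-y_j,p_l-y_j\rangle=2^j\langle v_j,p_l-y_j\rangle\le2^j\langle a_l,p_l-y_j\rangle\le3\cdot2^{j-l}\Big(\sum_{i=j}^l\ell_i\Big)^2\le3\eta_j^2 .$$
Also $\langle p_j-y_j,0-y_j\rangle\le0$, because $0\in A0$. Therefore, for every $x\in E_{j+h}$,
$$r_j^2=\langle p_j-y_j,p_j-x\rangle+\langle p_j-y_j,x-y_j\rangle\le r_j|p_j-x|+3\eta_j^2 .$$
It follows that
$$r_j\le\operatorname{dist}(p_j,E_{j+h})+2\eta_j\qquad(j\le n). \tag{4.6}$$

*Step 4: Summation.* Put $\Lambda=\sum_{j=0}^n\ell_j/R_j$. By (4.5),
$$\sum_{j=0}^n\frac{\eta_j}{R_j}\le\delta_h\Lambda,\qquad\delta_h=C_3\sum_{i\ge0}\kappa^i\,2^{-\max\{h,i\}/2}. \tag{4.7}$$
Since $\kappa<\sqrt2$, we have $\delta_h\to0$ as $h\to\infty$.

Let $q_j=p_j/R_j$, and let $K_j$ be the intersection of $R_j^{-1}E_j$ with the closed unit ball. The convex sets $E_j$ decrease and contain $0$, and $R_j$ is nondecreasing. Hence the sets $K_j$ decrease, $q_j\in K_j$ for $j\le n$, and
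$$R_j^{-1}\operatorname{dist}(p_j,E_{j+h})\le\operatorname{dist}(q_j,K_{j+h}).$$
Moreover,
$$|q_{j+1}-q_j|\le\frac{|p_{j+1}-p_j|+R_{j+1}-R_j}{R_{j+1}}\le\frac{2\ell_j+4\ell_{j+1}}{R_{j+1}}.$$
So the polygonal path $q_0,\dots,q_n$, and every path formed by a subsequence of its vertices, has length at most $6\Lambda$. Apply Lemma 4.2 to each residue class of indices modulo $h$. With (4.6) and (4.7), this gives
$$\sum_{j=0}^n\frac{r_j}{R_j}\le(6h\varepsilon+2\delta_h)\Lambda+hC(d,\varepsilon).$$
On the other hand, (4.4) and $\ell_j\le R_j$ imply
$$\Lambda\le m+1+\frac\Lambda2+C_1\sum_{j=0}^n\frac{r_j}{R_j}.$$
Choose first $h$ and then $\varepsilon$ so that $C_1(6h\varepsilon+2\delta_h)\le1/4$. Then $\Lambda$ is bounded by a constant depending only on $d$ and $c$. Finally, by (4.5),
$$\log\frac{R_n}{R_0}\le\sum_{j=1}^n\frac{2\ell_j}{R_{j-1}}\le2C_3\kappa\Lambda .$$
This proves (4.3). $\square$

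The following example shows that the threshold is optimal.

**Example 4.1.** Let $0<\theta<\pi/2$ and $\mu>0$, and let $Ax=\mu e^{i\theta}x$ on $\mathbb R^2=\mathbb C$. This operator is maximal monotone and $\theta$-sectorial, and $0$ is its only zero. For $\theta=\pi/n$ it is $n$-cyclically monotone [16]. Indeed, the discrete Fourier transform diagonalizes the cyclic sum, with coefficients $\mu\big(\cos\frac\pi n-\cos\frac{(2j+1)\pi}n\big)\ge0$.

Let $x_0\ne0$, $\zeta=1+\lambda\mu(e^{i\theta}-\rho)$, $x_k=\zeta^{-k}x_0$ and $w_k=Ax_k$. Then
$$x_{k-1}-x_k=\lambda\,(w_k-\rho e^{-i\theta}w_k), \tag{4.8}$$
so $\{x_k\}$ is $\rho$-proximal. We have $|\zeta|^2=1+2\lambda\mu(\cos\theta-\rho)+O(\mu^2)$. If $\rho>\cos\theta$ and $\mu$ is small, then $|x_k|\to\infty$.

If $\rho=\cos\theta$, then $\zeta=1+is$ with $s=\lambda\mu\sin\theta$. The length of the sequence is
$$\frac{s\,|x_0|}{\sqrt{1+s^2}-1}\ge\frac{2|x_0|}s .$$
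Letting $\mu\to0$ shows that no estimate of the form (4.3) holds at the endpoint.

**Remark 4.1.** The finite dimension in Theorem 4.2 is necessary even for $\theta=\rho=0$. Güler [21] constructed an exact proximal sequence for a convex function with minimizers that does not converge in norm. Our proof also uses a single parameter $\lambda$ in (2.2). We do not know whether the threshold remains $\cos\theta$ for arbitrary parameters $\lambda_k$ with $\sum\lambda_k=\infty$.

## 5. Variable Metrics, Metric Resolvents and Equilibrium Problems

We now return to the first two situations of the introduction. We use the convention $\cot0=\infty$.

**Theorem 5.1.** *Let $\dim H<\infty$, let $A:H\to2^H$ be maximal monotone and $\theta$-sectorial, and let $\{x_k\}$ satisfy (1.2) with*
$$b/a<\cot^2(\theta/2).$$
*If condition* (A) *holds, then $\{x_k\}$ has finite length and converges to a solution of (1.1). Otherwise it is unbounded.*

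*If instead $b/a>\cot^2(\theta/2)$, there is a linear $\theta$-sectorial operator on $\mathbb R^2$, with a unique zero, for which some sequence satisfying (1.2) is unbounded.*

*Proof.* Put $\lambda=\frac12(a^{-1}+b^{-1})$ and $\rho=\frac{b-a}{b+a}$. Then $\|M_k^{-1}-\lambda I\|\le\rho\lambda$, and $x_{k-1}-x_k=M_k^{-1}w_k$ with $w_k\in Ax_k$. So the sequence is $\rho$-proximal. The inequality $\rho<\cos\theta$ is equivalent to $b/a<\cot^2(\theta/2)$, and Theorem 4.2 gives the first part.

For the second part, take the unbounded sequence of Example 4.1. Let $S_k$ be the orthogonal reflection of the plane that maps $w_k$ to $-e^{-i\theta}w_k$. Then $M_k=\lambda^{-1}(I+\rho S_k)^{-1}$ is symmetric with eigenvalues $a$ and $b$, and (4.8) is (1.2). $\square$

By Proposition 2.1 and Example 4.1, the critical ratio for $n$-cyclically monotone operators is $\cot^2\frac\pi{2n}$. It equals $3$ for $n=3$.

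Next let $X$ be a finite-dimensional, smooth and strictly convex normed space. Any inner product on $X$, with norm $|\cdot|$, identifies $X^*$ with $X$. Inequality (2.1) involves only the duality pairing, so sectoriality of $A:X\to2^{X^*}$ does not depend on this choice. Define
$$\rho(X)=\inf\ \sup_{w\ne0}\frac{|J^{-1}w-tw|}{t|w|},$$
where the infimum is over all inner products and all $t>0$.

We always have $\rho(X)<1$. Indeed, by equivalence of norms there are $\alpha,\beta>0$ with $\langle J^{-1}w,w\rangle\ge\alpha|w|^2$ and $|J^{-1}w|\le\beta|w|$. For $t=\beta^2/\alpha$ the supremum is at most $(1-\alpha^2/\beta^2)^{1/2}$.

**Theorem 5.2.** *Let $X$ be a finite-dimensional, smooth and strictly convex normed space. Let $A:X\to2^{X^*}$ be maximal monotone and $\theta$-sectorial with $\cos\theta>\rho(X)$. Let $\lambda>0$, $x_0\in X$ and $x_k=\mathscr J^A_\lambda x_{k-1}$. Then $\{x_k\}$ is bounded if and only if condition* (A) *holds. In that case it has finite length and converges to a solution of (1.1).*

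*Proof.* Choose an inner product and $t>0$ for which the supremum in the definition of $\rho(X)$ is some $\rho<\cos\theta$. We have $x_{k-1}-x_k=\lambda J^{-1}w_k$ with $w_k\in Ax_k$. So $\{x_k\}$ is $\rho$-proximal with parameter $\lambda t$. In either norm, condition (A) is equivalent to the solvability of (1.1). The result follows from Theorem 4.2. $\square$

Thus, for every such norm, Theorem 5.2 applies to all maximal monotone operators that are $n$-cyclically monotone, as soon as $n\ge3$ and $\cos(\pi/n)>\rho(X)$.

Finally, let $C\subset X$ be nonempty, closed and convex, and let $F:C\times C\to\mathbb R$ satisfy $F(x,y)+F(y,x)\le0$. An *equilibrium point* is a point $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. As in [22], put
$$A^F(x)=\{w\in X^*:\ F(x,y)\ge\langle w,y-x\rangle\ \text{ for all }y\in C\}\qquad(x\in C),$$
with $A^F(x)=\emptyset$ for $x\notin C$, and call $F$ *maximal monotone* if $A^F$ is.

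**Theorem 5.3.** *Let $X$ be as in Theorem 5.2, and let $n\ge3$ satisfy $\cos(\pi/n)>\rho(X)$. Let $F$ be a maximal monotone bifunction such that $\sum_{i=1}^nF(y_i,y_{i-1})\le0$ for all $y_1,\dots,y_n\in C$, where $y_0=y_n$. Given $\lambda>0$ and $x_0\in X$, define $x_k\in C$ by*
$$\lambda F(x_k,y)+\langle J(x_k-x_{k-1}),y-x_k\rangle\ge0\qquad\text{for all }y\in C. \tag{5.1}$$
*Then $\{x_k\}$ is bounded if and only if $F$ has an equilibrium point. In that case it has finite length and converges to an equilibrium point.*

*Proof.* If $w_i\in A^F(y_i)$, then $\langle w_i,y_{i-1}-y_i\rangle\le F(y_i,y_{i-1})$. Summing over $i$ shows that $A^F$ is $n$-cyclically monotone, and hence $\pi/n$-sectorial. The zeros of $A^F$ are the equilibrium points of $F$, and (5.1) says that $x_k=\mathscr J^{A^F}_\lambda x_{k-1}$. Theorem 5.2 completes the proof. $\square$
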